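\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Pois}{\mathrm{Poi}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Scal}{\mathcal{S}}

\title{Sharp Conditions for Multinomial, Poisson and Gaussian Goodness-of-Fit Problems to Have the Same Minimax Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

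\begin{document}
\maketitle

\begin{abstract}
We consider testing a simple null from $n$ observations against an arbitrary set of alternatives, and ask when the minimax risk can be computed in a Poisson or a Gaussian model. For the uniform null on $N$ categories and alternatives bounded below by a fixed multiple of it, the multinomial and Poisson risks agree asymptotically for all sets of alternatives if and only if $N=o(n^2)$. Without the lower bound the condition is $N=o(n)$. For general classes with bounded likelihood ratios, they agree exactly when consistent testing is possible. For the Gaussian model we prove a dimension-free inequality: if all densities are within $a$ of the null in the supremum norm, the Poisson risk lies between the Gaussian risks at sample sizes $(1\pm\delta)n$, up to a factor $2^{7a/\delta}$. The inequality extends to every decision problem with finitely many actions. Consequently, over a H\"older ball of any smoothness $s>0$ in dimension $d$, uniformity testing reduces to signal detection in white noise after the sample size is changed by a factor $1+o(1)$. No change is needed if and only if $s>d/4$. For $d=1$ this is half the smoothness required for Le Cam equivalence.
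\end{abstract}

\section{Problem setup}

Let $P$ be a known probability measure on an arbitrary sample space. We identify a distribution with its density $f$ with respect to $P$ and write $\xi:=f-1$. The null hypothesis is $\xi=0$. Norms and inner products are those of $L^p(P)$. We compare three models.
\begin{itemize}
\item \emph{Fixed sample size.} We observe $X_1,\ldots,X_n$, independent with density $f$. If $P$ is uniform on $N$ categories, this is the multinomial model with probabilities $q_i=f(i)/N$.
\item \emph{Poisson.} We observe $X_1,\ldots,X_S$, where $S\sim\Pois(n)$ is independent of the $X_i$.
\item \emph{Gaussian.} We observe $Y(h)=\sqrt n\,\langle h,\xi\rangle+W(h)$ for $h\in L^2(P)$, where $W$ is a centered Gaussian process with covariance $\langle\cdot,\cdot\rangle$. This is the Gaussian sequence model on a finite sample space, and the white noise model when $P$ is Lebesgue measure on $[0,1]^d$.
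\end{itemize}
In the last two models $n$ need not be an integer. We write $\Pb_f,\E_f$ for probability and expectation under $f$, and $\Pb_0,\E_0$ under the null.

A test $\psi$ is a statistic with values in $[0,1]$. For a set $A$ of alternatives, the minimax risk with fixed sample size is
\begin{align}
R_n^*(A):=\inf_\psi\Big\{\E_0[\psi]+\sup_{f\in A}\E_f[1-\psi]\Big\},\qquad R_n^*(\emptyset):=0 .
\end{align}
A tilde marks the Poisson version of a quantity and a hat marks the Gaussian version. For a class $\Fcal$ of densities, set
\begin{align}
\tilde\Delta_n(\Fcal):=\sup_{A\subset\Fcal}\big|R_n^*(A)-\tilde R_n^*(A)\big|,\qquad
\hat\Delta_n(\Fcal):=\sup_{A\subset\Fcal}\big|R_n^*(A)-\hat R_n^*(A)\big| .
\end{align}
When one of these tends to zero, every sharp constant found in the corresponding model, for any alternatives in $\Fcal$, also holds with fixed sample size.

\section{Main results}

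For uniformity testing against $\ell_p$ departures of size $\epsilon$, $p\le2$, Kipnis \cite{KipnisIT} showed that the Poisson minimax risk tends to $2\Phi(-u/2)$ when $\epsilon^2nN^{3/2-2/p}/\sqrt2\to u$ and $N=o(n^2)$. In \cite{KipnisNote} he carried the lower bound over to the multinomial model by a conditional central limit theorem. The same constant appears in Gaussian signal detection \cite{IS}. Such agreements are usually established one problem at a time.

The general tool for transferring risks is Le Cam equivalence, but it covers a smaller range. Its known bounds for Poissonization are governed by how well $f$ can be estimated \cite{LeCam,Mammen,LowZhou,AGHSV}, and on $N$ categories they require $N=o(n)$. Equivalence with white noise on $[0,1]$ holds for H\"older smoothness $s>1/2$ \cite{Nussbaum} and fails at $s=1/2$ \cite{BrownZhang}.

Our first result says that, for a simple null, Poissonization is governed by how well one can test. Put $\chi(f):=\int (f-1)^2/f\dd P\in[0,\infty]$, and define the detection radius $r_n(A)$ by
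\begin{align}
r_n(A)^2:=\int_0^\infty R_n^*\big(\{f\in A:\chi(f)>t\}\big)\dd t .
\end{align}
It is nonincreasing in $n$, nondecreasing in $A$, and at most $\sup_A\chi^{1/2}$.

\begin{thm}\label{thm:poisson}
For every $P$, $A$ and $n\ge1$,
\begin{align}\label{eq:poisson}
\big|R_n^*(A)-\tilde R_n^*(A)\big|\le\sqrt2\,r_{\lceil n/2\rceil}(A)+e^{-n/8}.
\end{align}
Moreover, fix $\kappa\in(0,1)$, and let $\Fcal_n$ be classes of densities with $\kappa\le f\le1/\kappa$, where $P$ may depend on $n$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\tilde\Delta_m(\Fcal_n)\to0$ for every sequence $m=m_n\asymp n$.
\item[(b)] $R^*_m(\{f\in\Fcal_n:\|f-1\|_2\ge\epsilon\})\to0$ for every $\epsilon>0$ and every sequence $m=m_n\asymp n$.
\end{enumerate}
\end{thm}

On a finite alphabet, the condition $N=o(n^2)$ of \cite{KipnisIT,KipnisNote} turns out to be the exact threshold.

\begin{thm}\label{thm:categories}
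Let $P$ be uniform on $N=N_n$ categories, and let $\Scal_N(\kappa)$ be the class of all densities with $f\ge\kappa$.
\begin{enumerate}
\item[(i)] For fixed $\kappa\in(0,1)$, $\tilde\Delta_n(\Scal_N(\kappa))\to0$ if and only if $N=o(n^2)$. Also, $\tilde\Delta_n(\Scal_N(\kappa))\le CN^{1/4}/\sqrt{\kappa n}$ with a universal $C$, and this bound holds for every null on $N$ categories.
\item[(ii)] $\tilde\Delta_n(\Scal_N(0))\to0$ if and only if $N=o(n)$.
\end{enumerate}
\end{thm}

Sufficiency in (ii) follows from known bounds on sample amplification \cite{AGSV,FKMT}.

The next theorem is our central result. It involves neither the dimension of the problem nor any smoothness.

\begin{thm}\label{thm:gauss}
Let $P$ be arbitrary, and suppose that $\|f-1\|_\infty\le a$ for all $f\in A$. For $0<7a\le\delta\le1/2$ and every $n\geq1$,
\begin{align}\label{eq:sandwich}
2^{-7a/\delta}\,\hat R^*_{(1+\delta)n}(A)\;\le\;\tilde R_n^*(A)\;\le\;2^{7a/\delta}\,\hat R^*_{(1-\delta)n}(A),
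\qquad \big|R_n^*(A)-\tilde R_n^*(A)\big|\le3a .
\end{align}
The same inequalities, with the base $2$ replaced by $M$, hold for the minimax risks of any decision problem with parameter set $A$, $M$ actions, and a loss with values in $[0,1]$.
\end{thm}

Taking $\delta=\sqrt a$ gives:

\begin{cor}\label{cor:limit}
Suppose that $\sup_{f\in A_n}\|f-1\|_\infty\to0$, and that $\hat R^*_m(A_n)\to R$ whenever $m/n\to1$. Then $R_n^*(A_n)\to R$ and $\tilde R_n^*(A_n)\to R$.
\end{cor}

The Poisson--Gaussian comparison in \eqref{eq:sandwich} is multiplicative, so it remains informative for exponentially small risks. With $M=2$ the theorem covers composite nulls. It also covers the estimation of any functional with values in $[0,1]$ when $a\log n\to0$, since rounding an estimator to one of $M=n$ values changes its root mean squared error by at most $1/n$.

\begin{remark}
The lower bound of \cite{KipnisNote} is a consequence. Let $N\to\infty$ and $a_0:=\epsilon N^{1-1/p}$, so that $na_0^2/\sqrt{2N}\to u\in(0,\infty)$. Then $a_0\to0$ exactly when $N=o(n^2)$. Take independent signs $\sigma_i$ with average $\bar\sigma$, and put $\xi(i)=a_0(\sigma_i-\bar\sigma)/(1-N^{-1/3})$. With probability tending to one, $|\bar\sigma|\le N^{-1/3}$, and then the alternative is at $\ell_p$ distance at least $\epsilon$. In the Gaussian model, dropping $\bar\sigma$ moves the mean vector by $O(N^{-1/12})$ and leaves the usual product prior. Its Bayes risk tends to $2\Phi(-u/2)$ for all $m\sim n$ \cite{IS}, so \eqref{eq:sandwich} gives $\liminf R_n^*\ge2\Phi(-u/2)$.
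\end{remark}

For smooth densities the condition on the supremum norm can be dropped, and we can determine when the change of sample size is needed. Let $P$ be Lebesgue measure on $[0,1]^d$. For $s,\Lambda>0$, let $\Hcal^s$ be the class of densities with $\|f-1\|_{C^s}\le\Lambda$. Here $\|\cdot\|_{C^s}$ is the sum of the supremum norms of the partial derivatives of order at most $s_0:=\lceil s\rceil-1$ and the $(s-s_0)$-H\"older seminorms of those of order $s_0$.

\begin{thm}\label{thm:holder}
There are $c,C>0$, depending only on $s,d,\Lambda$, such that the following hold.
\begin{enumerate}
\item[(i)] For every $s>0$, every $A\subset\Hcal^s$ and $n\geq2$,
\[
\hat R^*_{n+n^{1-c}}(A)-Cn^{-c}\le R_n^*(A)\le\hat R^*_{n-n^{1-c}}(A)+Cn^{-c}.
\]
\item[(ii)] If $s>d/4$, then $\hat\Delta_n(\Hcal^s)\le Cn^{-c}$.
\item[(iii)] If $s=d/4$, then $\liminf\hat\Delta_n(\Hcal^s)>0$. If $s<d/4$, then $\hat\Delta_n(\Hcal^s)\to1$. Both statements remain true if the Gaussian signal $f-1$ is replaced by $g(f)$, for any continuous $g$ that is twice differentiable at $1$ with $g(1)=0$ and $g'(1)=1$.
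\end{enumerate}
\end{thm}

Part (iii) includes the square-root signal $g(f)=2(\sqrt f-1)$ of \cite{Nussbaum}. The thresholds in Theorems~\ref{thm:categories} and~\ref{thm:holder} are sharp. We do not claim that the rates of convergence are.

\section{Preliminaries}

This section states four lemmas. They are used in Section~\ref{sec:proofs} and proved in Section~\ref{sec:technical}.

\subsection{Reduction to a Bayesian setting}

Let $L_f$ be the likelihood ratio of $f$ to the null. It equals $\prod_i f(X_i)$ in the first two models and $\exp\{\sqrt n\,Y(\xi)-n\|\xi\|_2^2/2\}$ in the Gaussian model. All measures on densities below have finite support, and $L_\pi:=\sum_f\pi(f)L_f$. The Bayes risk of a prior $\pi$ is
\[
\rho_n(\pi):=\inf_\psi\Big\{\E_0[\psi]+\sum_f\pi(f)\E_f[1-\psi]\Big\}=\E_0\big[\min\{1,L_\pi\}\big].
\]
The minimax theorem for dominated models \cite{Kraft,LeCamBook} states that, in each of the three models,
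\begin{align}\label{eq:minimax}
R_n^*(A)=\sup\{\rho_n(\pi):\pi\text{ is a prior on }A\}.
\end{align}
By monotonicity, $\rho_n(\pi)\le R_n^*(A)$ also holds when $\pi$ has total mass less than one.

More generally, for finite measures $\pi_1,\ldots,\pi_M$ put
\begin{align}\label{eq:general}
\rho_n(\pi_1,\ldots,\pi_M):=\E_0\big[\min_kL_{\pi_k}\big].
\end{align}
Testing is the case $M=2$, with $\pi_1$ the unit mass at the null. In a decision problem with loss $\ell(k,f)$, the Bayes risk of $\pi$ is \eqref{eq:general} with $\pi_k(f)=\pi(f)\ell(k,f)$, and \eqref{eq:minimax} holds for randomized rules. In all cases $\rho_n$ is nonincreasing in $n$, and
\begin{align}\label{eq:average}
\tilde\rho_n=\E[\rho_S],\qquad S\sim\Pois(n).
\end{align}

\subsection{Adding an observation from the null}

A missing observation can be imitated by a draw from $P$. This is the shuffling method of \cite{AGSV,AGHSV}, with the null in place of an estimate of $f$. The additional point here is that the imitation need only work at alternatives which the Bayes test fails to detect.

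\begin{lem}\label{lem:padding}
For every prior $\pi$ on $A$ and $n\ge1$,
\[
0\le\rho_{n-1}(\pi)-\rho_n(\pi)\le r_n(A)/\sqrt n .
\]
For a decision problem with loss in $[0,1]$, the same holds with $\sup_A\chi^{1/2}$ in place of $r_n(A)$.
\end{lem}

\subsection{Interpolation between the Poisson and Gaussian models}

Let $B$ be a positive semidefinite quadratic form on the span of the finitely many $\xi$ under consideration. Write $\hat\rho_n[B]$ for \eqref{eq:general} computed with $L_f=\exp\{W_n(\xi)-nB(\xi)/2\}$. Here $(W_b)_{b\ge0}$ is a Brownian motion, linear in $\xi$, with $\Var[W_b(\xi)]=bB(\xi)$. The form $B=\|\cdot\|_2^2$ gives $\hat\rho_n$.

\begin{lem}\label{lem:interpolation}
Let $\pi_1,\ldots,\pi_M$ be supported on densities with $\|f-1\|_\infty\le a$, and let $1\le\beta\le1/(10a)$. Let $\Gamma$ be a quadratic form with $0\le7\beta\Gamma\le\|\cdot\|_2^2$. Suppose that
\begin{align}\label{eq:Gamma}
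\int(\zeta_k-\zeta_l)^2\max_j|\zeta_j|\dd P\le\Gamma(\zeta_k-\zeta_l),\qquad 1\le k,l\le M,
\end{align}
whenever each $1+\zeta_j$ lies in the convex hull of the support of $\pi_j$. With $B_\pm:=\|\cdot\|_2^2\pm7\beta\Gamma$,
\[
M^{-1/\beta}\hat\rho_n[B_+]\le\tilde\rho_n(\pi_1,\ldots,\pi_M)\le M^{1/\beta}\hat\rho_n[B_-].
\]
\end{lem}

Interpolation between Poisson and Gaussian disorder comes from the study of diluted spin glasses \cite{GT}, and smoothed maxima are standard in Gaussian approximation \cite{CCK}. Related universality results are known for mutual information \cite{DAM} and for second moments of likelihood ratios \cite{Kunisky}. A direct summation of third-order errors would here give a term of order $n\|\xi\|_3^3$, which can be large. Instead we use concavity to absorb that error into the Gaussian signal strength.

\subsection{Thinning a prior}

Most of our counterexamples are random subsets of the support of a hard prior. The construction combines random coding with the soft covering argument of \cite{HanVerdu}. We apply it at the second-order scale of \cite{Strassen}.

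\begin{lem}\label{lem:thinning}
Consider two models, with likelihood ratios $L_f,L_f'$, laws $\Pb_f,\Pb_f'$ and minimax risks $R,R'$. Let $\pi$ be a prior, let $0<w(f)\le\gamma<1$, and put
\[
L^\circ:=\sum_f\pi(f)L_f\one\{w(f)L_f\le\gamma\}.
\]
Some subset $A$ of the support of $\pi$ satisfies
\begin{align}\label{eq:thinning}
R(A)-R'(A)\ge\E_0\big[\min\{1,L^\circ\}\big]-\max_f\Pb'_f\big[w(f)L_f'<1/\gamma\big]-3\sqrt\gamma .
\end{align}
Moreover, if $\rho$ is the Bayes risk in the first model,
\begin{align}\label{eq:truncation}
\E_0\big[\min\{1,L^\circ\}\big]\ge\rho(\pi)-\max_f\Pb_f\big[w(f)L_f>\gamma\big].
\end{align}
\end{lem}

\subsection{Localization in a H\"older ball}

For $j\ge0$, let $V_j$ be the space of functions that are polynomials of degree at most $s_0$ on each dyadic cube of side $2^{-j}$. Let $V_{-1}$ be the constants, and let $\Pi_j$ be the orthogonal projection onto $V_j\ominus V_{j-1}$.

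By scaling, the projections onto $V_j$ are bounded on $L^\infty$ uniformly in $j$, and $\|v\|_\infty\le C2^{jd/2}\|v\|_2$ for $v\in V_j$. Together with Taylor's formula, this shows that for $f\in\Hcal^s$ the series $\xi=\sum_{j\ge0}\Pi_j\xi$ converges uniformly and
\begin{align}\label{eq:projection}
\|\Pi_j\xi\|_\infty\le C\min\big\{2^{-js},\,2^{jd/2}\|\Pi_j\xi\|_2\big\}.
\end{align}

\begin{lem}\label{lem:local}
For $K\ge1$ and $n\geq2$, let
\[
\Hcal_{n,K}:=\big\{f\in\Hcal^s: n\|\Pi_j\xi\|_2^2\le K(j+1)2^{jd/2}\text{ for all }j\ge0\big\}.
\]
For every $A\subset\Hcal^s$ we have $0\le R_n^*(A)-R_n^*(A\cap\Hcal_{n,K})\le C/K$. The same holds with $\hat R^*_m$ in place of $R_n^*$, for any $m\ge n$.
\end{lem}

\section{Proofs of main results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:poisson}}

\begin{proof}
On the event $S\ge n/2$, Lemma~\ref{lem:padding} gives
\[
|\rho_S(\pi)-\rho_n(\pi)|\le r_{\lceil n/2\rceil}(A)\,|S-n|/\sqrt{n/2}.
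\]
Since $\E|S-n|\le\sqrt n$ and $\Pr[S<n/2]\le e^{-n/8}$, \eqref{eq:poisson} follows from \eqref{eq:minimax} and \eqref{eq:average}.

Let $\Fcal_n^\epsilon$ be the set in (b). Since $\chi(f)\le\min\{1,\|\xi\|_2^2\}/\kappa$, we have $r_m(\Fcal_n)^2\le(\epsilon^2+R_m^*(\Fcal_n^\epsilon))/\kappa$. Hence (b) implies (a).

Suppose that (b) fails, so that $R_m^*(\Fcal_n^\epsilon)\ge c_0>0$ along a subsequence. Let $D(f)$ and $V(f)$ be the mean and variance of $\log f(X_1)$ under $f$. For $f\in\Fcal_n^\epsilon$, the bounds $\kappa\le f\le1/\kappa$ give
\[
D(f)\ge\kappa\epsilon^2/2,\qquad \kappa^3\epsilon^2\le V(f)\le\log^2\kappa .
\]
Thus $D^2/V\ge\nu$ for a constant $\nu>0$. Define $\eta>0$ by $4\eta=\Phi(-(1+\nu)^{-1/2})-\Phi(-1)$.

Fix an integer $k>2/(c_0\eta^2)$ and let $l:=\lfloor m/k\rfloor$. Then $R_l^*(\Fcal_n^\epsilon)\ge1-\eta$. Otherwise some test based on $l$ observations would have power exceeding its size by $\eta$ at every alternative. Averaging it over $k$ disjoint blocks and applying Chebyshev's inequality would give $R_m^*(\Fcal_n^\epsilon)\le2/(k\eta^2)<c_0$.

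Hence some prior $\pi$ on $\Fcal_n^\epsilon$ has $\rho_l(\pi)\ge1-2\eta$. For $m':=\lfloor l/2\rfloor\asymp n$, \eqref{eq:average} gives $\tilde\rho_{m'}(\pi)\ge1-2\eta-o(1)$.

Apply Lemma~\ref{lem:thinning} at sample size $m'$, with the Poisson model first and the fixed-size model second. Take
\[
\gamma=1/n,\qquad \log(1/w(f))=m'D(f)-\sqrt{m'V(f)} .
\]
Under $f$, the log-likelihood ratio has mean $m'D$ in both models. Its variance is $m'(V+D^2)$ in the first and $m'V$ in the second. In both it is a sum of $m'$ independent, identically distributed terms with bounded third moments. By the Berry--Esseen theorem, uniformly in $f$,
\[
\Pb_f[wL_f>\gamma]\le1-\Phi\big(-(1+\nu)^{-1/2}\big)+o(1),\qquad
\Pb_f'[wL_f'<1/\gamma]=\Phi(-1)+o(1).
\]
By \eqref{eq:thinning} and \eqref{eq:truncation}, $\tilde\Delta_{m'}(\Fcal_n)\ge2\eta-o(1)$ along the subsequence. So (a) fails.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:categories}}

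\begin{proof}
\emph{Sufficiency in (i).} By \cite{DKW}, any null on $N$ categories can be tested against $\int(1-\sqrt f)^2\dd P\ge\epsilon^2$ with $O(\sqrt N/\epsilon^2)$ observations and both error probabilities at most $1/3$. For $f\ge\kappa$ we have $\chi(f)\le(4/\kappa)\int(1-\sqrt f)^2\dd P$. A majority vote over disjoint blocks therefore gives
\[
R_n^*\big(\{f\in\Scal_N(\kappa):\chi(f)>t\}\big)\le C\exp\big(-c\kappa nt/\sqrt N\big).
\]
So $r_n^2\le C\sqrt N/(\kappa n)$, and \eqref{eq:poisson} gives the stated bound.

\emph{Necessity in (i).} Pass to a subsequence with $N\ge cn^2$, and put $\epsilon:=1-\kappa$. Group the categories in pairs. Under $\pi$, the density takes the values $1+\epsilon$ and $1-\epsilon$ on each pair in a uniformly random order, independently across pairs. If $N$ is odd, $f=1$ on the remaining category, which is observed with probability $o(1)$.

Let $U_1,U_2,\ldots$ be independent and equal to $\log(1\pm\epsilon)$ with probabilities $(1\pm\epsilon)/2$. Call their mean $D>0$ and their variance $V$. Apply Lemma~\ref{lem:thinning} with the Poisson model first and the fixed-size model second, taking $\gamma=1/n$ and $\log(1/w)=nD-x\sqrt{nV}$ for a fixed $x>0$. The maximum in \eqref{eq:thinning} tends to $\Phi(-x)$.

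Let $G$ be the event that no pair receives more than one observation, and let $S'$ be the number of observations in the pairs. With $\mu:=2n/N$,
\[
\Pb_0[G]=\big(e^{-\mu}(1+\mu)\big)^{\lfloor N/2\rfloor}\ge e^{-n^2/N}\ge e^{-1/c}.
\]
On $G$ the factors of $L_f$ are independent under $\pi$, so
\[
L^\circ=\Pr\big[U_1+\cdots+U_{S'}\le\log(\gamma/w)\mid S'\big]\le1 .
\]
Given $G$, $S'\sim\Bin(\lfloor N/2\rfloor,\mu/(1+\mu))$, which has mean $n+O(1)$ and variance $(1+o(1))n$. Hence $(U_1+\cdots+U_{S'}-nD)/\sqrt n$ converges in law to $\Ncal(0,V+D^2)$. It follows that
\[
\liminf\tilde\Delta_n(\Scal_N(\kappa))\ge e^{-1/c}\,\Phi\Big(-x\sqrt{V/(V+D^2)}\Big)-\Phi(-x).
\]
The right side is positive for large $x$.

\emph{Sufficiency in (ii).} Repeating a randomly chosen observation and shuffling turns $n$ observations on $N$ categories into $n+1$, with total variation error at most $\sqrt N/n$ \cite[Lemma~3.4]{FKMT}. Thus $\rho_n-\rho_{n+1}\le2\sqrt N/n$. As in the proof of \eqref{eq:poisson}, $\tilde\Delta_n\le4\sqrt{N/n}+e^{-n/8}$.

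\emph{Necessity in (ii).} Pass to a subsequence with $N\ge cn$. Form $J:=\lfloor N/b\rfloor$ disjoint blocks of $b:=\lceil\sqrt n\rceil$ categories, and put $\eta:=J/N\sim n^{-1/2}$. Generate an alternative by deleting one uniformly chosen category from each block and taking the uniform distribution on all remaining categories. For a small fixed $z>0$, let $A$ consist of $T:=\lfloor z(1-\eta)^{-n}\rfloor$ independent such alternatives, and give each prior mass $1/T$.

Let $Z_m$ count the alternatives whose support contains $m$ given null observations. Its null mean is $z_m:=T(1-\eta)^m$, and $L_\pi=Z_m/z_m$. The test $\one\{Z_n\ge1\}$ shows that $R_n^*(A)\le z$.

Two of the alternatives share $H\sim\Bin(J,1/b)$ deleted categories. For $m\le2n$ and large $n$, averaging also over $A$,
\[
\E[Z_m(Z_m-1)]\le T^2\,\E\big[(1-2\eta+H/N)^m\big]\le z_m^2\,\E\big[e^{2mH/N}\big]
\le z_m^2\exp\Big\{\frac Nn\big(e^{4n/N}-1\big)\Big\}\le Cz_m^2,
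\]
where $C\ge1$ depends only on $c$. If $z_m\le1$, the mean of $\rho_m(\pi)$ equals $\Pr[Z_m\ge1]$, which is at least $z_m-Cz_m^2$. If $z_m>1$, the same lower bound is trivial.

For $S\sim\Pois(n)$ we have $\E[z_S]\to ze^{1/2}$, $\E[z_S^2]\to z^2e^2$ and $\E[z_S\one\{S>2n\}]\le z_{2n}\to0$. By \eqref{eq:average}, some realization of $A$ satisfies
\[
\tilde R_n^*(A)-R_n^*(A)\ge(e^{1/2}-1)z-Ce^2z^2-o(1).
\]
The limit is positive for small $z$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}

\begin{proof}
Apply Lemma~\ref{lem:interpolation} with $\Gamma=a\|\cdot\|_2^2$ and $\beta=\delta/(7a)$. Then $B_\pm=(1\pm\delta)\|\cdot\|_2^2$, so $\hat\rho_n[B_\pm]=\hat\rho_{(1\pm\delta)n}$. Taking suprema over priors gives the comparison with the Gaussian risks.

Since $\chi(f)\le a^2/(1-a)\le2a^2$, Lemma~\ref{lem:padding} gives
\[
|\rho_S-\rho_n|\le2\sqrt2\,a\,|\sqrt S-\sqrt n|\le3a\,|S-n|/\sqrt n .
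\]
Taking expectations, and then suprema over priors, gives the remaining inequality. Both steps apply to testing and to the general decision problem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:holder}}

\begin{proof}
For (i) and (ii) we may assume that $n$ is large. Choose $\tau\in(0,1)$ so small that $s':=(1-\tau)s-3\tau d/4$ is positive, and also exceeds $d/4$ if $s>d/4$. Put $c:=\tau/8$ and $K:=n^c$. By Lemma~\ref{lem:local}, it suffices to treat $A\subset\Hcal_{n,K}$. On this set, the geometric mean of the two bounds in \eqref{eq:projection}, with weights $1-\tau$ and $\tau$, gives
\begin{align}\label{eq:aj}
\|\Pi_j\xi\|_\infty\le C(j+1)2^{-js'}(K/n)^{\tau/2}\le a_j:=C(j+1)2^{-js'}n^{-3c}.
\end{align}
In particular $\|\xi\|_\infty\le a:=\sum_ja_j=O(n^{-3c})$.

\emph{Part (i).} Apply Theorem~\ref{thm:gauss} with $\delta=n^{-c}$.

\emph{Part (ii).} We change the signal strength by a different amount at each resolution. The bounds \eqref{eq:aj} pass to convex combinations $\zeta$ of the functions $\xi$. By Minkowski's and H\"older's inequalities, and since $(\sum_j(j+1)^{-2})^2\le3$,
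\[
\int|\zeta|^3\dd P\le\Big(\sum_j\big(a_j\|\Pi_j\zeta\|_2^2\big)^{1/3}\Big)^3
\le\sum_j\alpha_j\|\Pi_j\zeta\|_2^2=:\Gamma(\zeta),\qquad\alpha_j:=3(j+1)^4a_j .
\]
This is \eqref{eq:Gamma} for the testing problem, in which $\zeta_1=0$. Take $\beta:=n^c$. Both $\beta a$ and $\beta\max_j\alpha_j$ tend to zero, so Lemma~\ref{lem:interpolation} applies.

The form $B_\pm$ corresponds to the white noise model with signal $\xi_\pm:=\sum_j\sqrt{1\pm7\beta\alpha_j}\,\Pi_j\xi$. Because $s'>d/4$,
\[
\sqrt n\,\|\xi_\pm-\xi\|_2\le7\beta\sum_j\alpha_j\sqrt{K(j+1)}\,2^{jd/4}=O(n^{-3c/2}).
\]
The left side bounds the $L^1$ distance between the two Gaussian laws, so $|\hat\rho_n[B_\pm]-\hat\rho_n|=O(n^{-c})$. Since $2^{\pm1/\beta}=1+O(n^{-c})$, we get $|\tilde\rho_n-\hat\rho_n|=O(n^{-c})$ uniformly over priors. Now use \eqref{eq:minimax} and $|R_n^*(A)-\tilde R_n^*(A)|\le3a$.

\emph{Part (iii).} Let $b_1,b_2,b_3$ be translates of one nonnegative smooth function, with disjoint compact supports in $(0,1)^d$. Put $\omega_k:=3b_k-(b_1+b_2+b_3)$, scaled so that $\int\omega_k^2=1$. The three functions have the same distribution under $P$, and
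\[
\int\omega_k=0,\qquad \int\omega_k\omega_l=-\tfrac12\quad(k\ne l),\qquad \mu_3:=\int\omega_k^3>0 .
\]
Fix $\theta,\lambda>0$, and set $\epsilon:=\theta^{1/2}n^{-1/4}$ and $J:=\lceil(n/\lambda)^{1/d}\rceil$. Divide $[0,1]^d$ into $N=J^d$ equal cubes. Under $\pi$, the function $\xi$ equals $\epsilon\omega_k(J(x-x_0))$ on the cube with lower corner $x_0$, where $k$ is uniform and independent across cubes. Then
\[
\|\xi\|_2=\epsilon,\qquad \int\xi^3=\mu_3\epsilon^3,\qquad \|\xi\|_{C^s}\le C\epsilon J^s .
\]
If $s<d/4$, the prior is supported in $\Hcal^s$ for large $n$, for all $\theta$ and $\lambda$. If $s=d/4$, this holds when $\sqrt\lambda=C_1\theta$, for a suitable $C_1=C_1(d,\Lambda)$.

For two independent draws $\xi,\xi'$, the inner product $\langle\xi,\xi'\rangle$ is $\epsilon^2/N$ times a sum of $N$ independent centered variables in $[-1,1]$. With fixed sample size, Hoeffding's lemma gives
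\[
\E_0[L_\pi^2]=\E\big[(1+\langle\xi,\xi'\rangle)^n\big]\le\exp\{n^2\epsilon^4/(2N)\}\le e^{\theta^2\lambda/2}.
\]
Since $\rho_n(\pi)=1-\frac12\E_0|L_\pi-1|$ and $\rho_n(\pi)\geq0$, this implies
\begin{align}\label{eq:hard}
\rho_n(\pi)\ge1-\theta\sqrt\lambda .
\end{align}

Write $g(1+v)=v+g_2v^2+o(v^2)$. Suppose first that $g_2\ne0$. Then $\sqrt n\int g(f)\dd P\to g_2\theta$ on the support $A$ of $\pi$. A test based on $Y(1)$ gives $\hat R_n^*(A)\le2\Phi(-|g_2|\theta/2)+o(1)$, whereas $R_n^*(A)$ is bounded below by \eqref{eq:hard}.

Suppose next that $g_2=0$, and put $\sigma:=\sqrt n\,\epsilon$ and $x:=\mu_3\theta/12$. With fixed sample size, $\log L_f$ has variance $(1+o(1))\sigma^2$ under $f$, and its mean is
\[
n\int f\log f=n\big(\epsilon^2/2-\mu_3\epsilon^3/6+O(\epsilon^4)\big)=\sigma^2/2-(2x+o(1))\sigma .
\]
Thus $(\log L_f-\sigma^2/2)/\sigma$ converges in law to $\Ncal(-2x,1)$. In the Gaussian model, $\|g(f)\|_2^2=\epsilon^2+o(\epsilon^3)$, so the corresponding limit is $\Ncal(0,1)$. In each model the law of $\log L_f$ is the same for all $f$ in the support of $\pi$.

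Apply Lemma~\ref{lem:thinning} with the fixed-size model first and the Gaussian model second, taking $\gamma=1/n$ and $\log(1/w)=\sigma^2/2-x\sigma$. The maxima in \eqref{eq:thinning} and \eqref{eq:truncation} both tend to $\Phi(-x)$.

In both cases, therefore, there is $c_1>0$ independent of $\theta$ and $\lambda$ such that
\[
\liminf_{n\to\infty}\hat\Delta_n(\Hcal^s)\ge1-2\Phi(-c_1\theta)-\theta\sqrt\lambda .
\]
If $s<d/4$, let $\lambda\to0$ and then $\theta\to\infty$. If $s=d/4$, the last term equals $C_1\theta^2$, so the bound is positive for small $\theta$.
\end{proof}

\section{Proof of technical lemmas}\label{sec:technical}

\subsection{Proof of Lemma~\ref{lem:padding}}

\begin{proof}
If $\chi(f)=\infty$ for some $f\in A$, then $r_n(A)=\infty$, because $R_n^*(\{f\})>0$. So assume that $\chi$ is finite on $A$. Then each $f$ is positive $P$-almost everywhere, and under $f$ the variable $1/f(X_1)$ has mean $1$ and variance $\chi(f)$.

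Let $u(X_1,\ldots,X_n)\in[0,1]$ be symmetric. Replacing $X_n$ by an independent draw from $P$ changes $\E_f[u]$ by
\begin{align}\label{eq:replace}
\E_f\Big[u\cdot\Big(\frac1{f(X_n)}-1\Big)\Big]
=\E_f\Big[u\cdot\frac1n\sum_{i=1}^n\Big(\frac1{f(X_i)}-1\Big)\Big]
\le\sqrt{\frac{\E_f[u]\,\chi(f)}n}.
\end{align}
This replacement turns any rule based on $n$ observations into a randomized rule based on $n-1$. For a decision problem, take $u$ to be the loss at $f$ of a symmetric Bayes rule. This proves the second claim.

For testing, take $u=\one\{L_\pi\le1\}$, the indicator that the Bayes test accepts. The replacement does not change the size of the test. By \eqref{eq:replace} and the Cauchy--Schwarz inequality,
\[
n\big(\rho_{n-1}(\pi)-\rho_n(\pi)\big)^2\le\sum_f\pi(f)\,\E_f[u]\,\chi(f)=\int_0^\infty\E_0[uL_{\pi_t}]\dd t,
\]
where $\pi_t$ is the restriction of $\pi$ to $\{\chi>t\}$. On $\{u=1\}$ we have $L_{\pi_t}\le L_\pi\le1$. Hence the integrand is at most $\rho_n(\pi_t)\le R_n^*(\{f\in A:\chi(f)>t\})$.
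\end{proof}

\subsection{Proof of Lemma~\ref{lem:interpolation}}

\begin{proof}
If some $\pi_k$ is zero, all three risks vanish, so assume otherwise. For $x\in(0,\infty)^M$ define
\[
\varphi(x):=\Big(\sum_kx_k^{-\beta}\Big)^{-1/\beta},\qquad
p_k(x):=\Big(\frac{\varphi(x)}{x_k}\Big)^\beta,\qquad
c_{kl}(x):=\frac{\beta+1}4\,\varphi(x)p_k(x)p_l(x).
\]
The $p_k$ sum to one, and
\begin{align}\label{eq:softmin}
M^{-1/\beta}\min_kx_k\le\varphi(x)\le\min_kx_k .
\end{align}

\emph{A Taylor expansion with relative error.} Let $v\in\mathbb R^M$ satisfy $\|v\|_\infty\le1/(10\beta)$. For $0\le\tau\le1$ put
\[
y_k:=x_k(1+\tau v_k),\qquad u_k:=\frac{v_k}{1+\tau v_k},\qquad h(\tau):=\varphi(y),\qquad \bar u:=\sum_kp_k(y)u_k .
\]
Differentiating in $\tau$ gives $h'=h\bar u$, $u_k'=-u_k^2$ and $p_k(y)'=-\beta p_k(y)(u_k-\bar u)$. Therefore
\begin{align}\label{eq:second}
h''(\tau)=-(\beta+1)h\sum_kp_k(y)(u_k-\bar u)^2
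=-2\sum_{k,l}\frac{c_{kl}(y)\,(v_k-v_l)^2}{(1+\tau v_k)^2(1+\tau v_l)^2}.
\end{align}
The numbers $\varphi(y)/\varphi(x)$ and $1+\tau v_k$ all lie within $\tau\|v\|_\infty\le1/10$ of one. Each term of the last sum equals its value at $\tau=0$ times powers of these numbers, with absolute exponents adding up to $4\beta+5\le9\beta$. The logarithm of this factor is at most $10\beta\tau\|v\|_\infty\le1$ in absolute value. All terms have the same sign, so
\[
|h''(\tau)-h''(0)|\le20\beta\tau\|v\|_\infty|h''(0)|.
\]
Taylor's formula with integral remainder now gives, for some $|\vartheta|\le1$,
\begin{align}\label{eq:taylor}
h(1)-h(0)-\varphi(x)\sum_kp_k(x)v_k=-\big(1+7\vartheta\beta\|v\|_\infty\big)\sum_{k,l}c_{kl}(x)(v_k-v_l)^2 .
\end{align}

\emph{The interpolation.} Fix $B\in\{B_+,B_-\}$. Let $X_1,X_2,\ldots$ be independent with law $P$, let $S_t\sim\Pois(t)$, and let $(W_b)$ be the Brownian motion associated with $B$, all independent. Define
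\[
L_f(t,b):=\exp\{W_b(\xi)-bB(\xi)/2\}\prod_{i\le S_t}f(X_i),\qquad
Z_k:=\sum_f\pi_k(f)L_f(t,b),\qquad F(t,b):=\E[\varphi(Z)].
\]
Let $\zeta_k:=Z_k^{-1}\sum_f\pi_k(f)L_f(t,b)\,\xi$ be the posterior mean of $\xi$ under $\pi_k$. Then $1+\zeta_k$ lies in the convex hull of the support of $\pi_k$, and $\int\zeta_k\dd P=0$.

As a function of $b$, $\mathrm dZ_k=Z_k\dd W_b(\zeta_k)$. It\^o's formula and \eqref{eq:second} at $\tau=0$ give
\begin{align}\label{eq:db}
\partial_bF=-\E\sum_{k,l}c_{kl}(Z)\,B(\zeta_k-\zeta_l).
\end{align}
One more observation $X$ multiplies $Z_k$ by $1+\zeta_k(X)$. Differentiate the Poisson weights and apply \eqref{eq:taylor} with $v_k=\zeta_k(X)$. The linear term has mean zero, so
\begin{align}\label{eq:dt}
\partial_tF=-\E\sum_{k,l}c_{kl}(Z)\int(\zeta_k-\zeta_l)^2\Big(1+7\vartheta\beta\max_j|\zeta_j|\Big)\dd P .
\end{align}
To justify these steps, note that all integrands are bounded by a constant times $\varphi(Z)\le Z_1$. Given $S_t$, the variable $Z_1$ is square integrable, and its mean is the total mass of $\pi_1$. So the stochastic integral has mean zero, and $F$ is continuously differentiable.

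By \eqref{eq:Gamma}, the integral in \eqref{eq:dt} lies between $B_-(\zeta_k-\zeta_l)$ and $B_+(\zeta_k-\zeta_l)$. Since $c_{kl}\ge0$, \eqref{eq:db} and \eqref{eq:dt} show that $t\mapsto F(t,n-t)$ is nondecreasing for $B=B_+$ and nonincreasing for $B=B_-$. The endpoint $t=n$ is the Poisson model and the endpoint $t=0$ is the Gaussian model. The lemma follows from \eqref{eq:softmin}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:thinning}}

\begin{proof}
Take independent variables $K_f\sim\Pois(\pi(f)/w(f))$. Set $\pi'(f):=w(f)K_f$ and $A:=\{f:K_f\ge1\}$. Then $\pi'(f)$ has mean $\pi(f)$ and variance $w(f)\pi(f)$. So the total mass $T$ of $\pi'$ has mean one and variance at most $\gamma$.

Define $L^\bullet$ like $L^\circ$, with $\pi'$ in place of $\pi$. For fixed data, $L^\bullet$ has mean $L^\circ$ and variance at most $\gamma L^\circ$. Since $\E_0[L^\circ]\le1$, the mean of $\E_0|L^\bullet-L^\circ|$ is at most $\sqrt\gamma$. Also
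\[
R(A)\ge\rho\big(\pi'/\max\{1,T\}\big)\ge\E_0\big[\min\{1,L^\bullet\}\big]-(T-1)_+ .
\]
Thus the mean of $R(A)$ is at least $\E_0[\min\{1,L^\circ\}]-2\sqrt\gamma$.

In the second model, reject when $\sum_f\pi'(f)L_f'\ge1/\gamma$. The size of this test is at most $\gamma T$ by Markov's inequality. For $f\in A$ we have $\pi'(f)\ge w(f)$, so the probability of acceptance is at most $\Pb_f'[w(f)L_f'<1/\gamma]$. Hence \eqref{eq:thinning} holds on average, and therefore for some realization of $A$.

Finally, $\E_0[L_\pi-L^\circ]=\sum_f\pi(f)\Pb_f[w(f)L_f>\gamma]$, which gives \eqref{eq:truncation}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}

\begin{proof}
The minimax risk is monotone in $A$. It is also subadditive in $A$, as one sees by taking the maximum of two tests. Since $\hat R^*_m$ is nonincreasing in $m$, it suffices to find a test with risk at most $C/K$ against $\Hcal^s\setminus\Hcal_{n,K}$, at sample size $n$, in each of the two models.

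Let $e_1,\ldots,e_D$ be an orthonormal basis of the range of $\Pi_j$, so that $D\le C2^{jd}$. With fixed sample size and in the Gaussian model, respectively, use
\[
T_j:=\frac1{n-1}\sum_{i\ne l}\sum_{k\le D}e_k(X_i)e_k(X_l),\qquad
T_j:=\sum_{k\le D}\big(Y(e_k)^2-1\big).
\]
Both statistics have mean $\mu_j:=n\|\Pi_j\xi\|_2^2$. The second has variance $2D+4\mu_j$. Since $f\le1+\Lambda$, the variance formula for $U$-statistics bounds the variance of the first by $4(1+\Lambda)^2D+4(1+\Lambda)\mu_j$.

Reject if $T_j>\frac12K(j+1)2^{jd/2}$ for some $j$. By Chebyshev's inequality the size is at most $\sum_jC/(K(j+1))^2\le C/K$. If $f\notin\Hcal_{n,K}$, then $\mu_j>K(j+1)2^{jd/2}$ for some $j$. The probability of acceptance is then at most $C(D+\mu_j)/\mu_j^2\le C/K$.
\end{proof}

\end{document}
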